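\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\bPi}{\mathbf{\Pi}}
\newcommand{\diag}{\operatorname{diag}}
\renewcommand{\Re}{\operatorname{Re}}

\title{Closed-form analysis of two work-conserving coupled queues\\ in independent Markovian environments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider two queues whose processors lend each other all unused capacity. Each queue has its own finite Markovian environment, which modulates its input and the speed of its processor. The two modulated inputs are independent, and there is no routing. Two-class generalized processor sharing with independent Markov-modulated sources is a special case. Since service may take place in every phase, the fundamental functional equation is a matrix equation with vector-valued boundary functions. We solve it explicitly. At every stable load, the joint characteristic function of the stationary workloads is given by one contour integral of first-passage matrices of single queues. Job sizes need only have a finite mean, and no conformal mapping, boundary integral equation or matrix factorization is required. The same method gives the time-dependent workloads, and the joint queue-length generating function for batch Markovian arrivals and phase-type services. Under finite second moments we also obtain the mean workloads, with no symmetry assumption.
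\end{abstract}

\section{Introduction}
The purpose of this work is to solve exactly a class of Markov-modulated reflected processes in the quarter plane in which the level may decrease in every phase. We study a Markov process $(W_1(t),W_2(t),J_1(t),J_2(t))$, where $W_k$ is the workload of queue $k$ and $J_k$ is its environment. The environment takes finitely many values. It determines the rate and the sizes of the arriving jobs, the rate of fluid input, and the speed of processor $k$, which may be zero in some phases. The queues interact through their processors: capacity that one queue cannot use goes to the other.

With constant speeds $w$ and $1-w$, this is generalized processor sharing (GPS) with two classes \cite{pg}. With exponential job sizes, the queue lengths form a Markov-modulated random walk whose generating function satisfies
\begin{equation}\label{intro}
\bPi(x,y)\mathbf{Q}(x,y)=[(1-w)\bPi(x,0)-w\bPi(0,y)]\mathbf{T}_1(x,y)+\bPi(0,0)\mathbf{T}_2(x,y).
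\end{equation}
Dimitriou \cite{dim} studied equations of this form when service is confined to one phase. In that case $\mathbf{T}_1$ has rank one, and \eqref{intro} collapses to a scalar equation. Remark 1 of \cite{dim} points out that service in the other phases brings in further unknown boundary functions, which the methods of that paper cannot handle. Here we keep all of these functions and solve the matrix equation itself.

\subsection{Related work}
Fayolle and Iasnogorodski \cite{fi} reduced two coupled exponential queues to a boundary value problem; see also \cite{kmm,gp}. Cohen and Boxma \cite[Chapter III.3]{cb} treated Poisson arrivals with general job sizes. Boxma and Ivanovs \cite{bi} treated independent spectrally positive L\'evy inputs, and expressed the transform through scalar Wiener--Hopf factors. The works \cite{fi,cb,bi} allow couplings that are not work-conserving, but have no modulation. Power series in the weight $w$ were introduced in \cite{wlb}. Both approaches were carried over to service interruptions in \cite{dimt,dim}, by the reduction to a scalar equation described above.

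For GPS with Markov-modulated or other bursty sources, the results known to us are bounds, approximations and asymptotics. Lo Presti, Zhang and Towsley \cite{lzt} give bounds and approximations for two classes of Markov-modulated fluid sources, improving on \cite{ztk}. A matrix-analytic approximation for two-class weighted fair queueing appears in \cite{ht}. For a related threshold policy, \cite{lnp} obtains one marginal distribution and bounds the other. Tail asymptotics of general two-dimensional quasi-birth-and-death processes are studied in \cite{oz,mi}. On the other hand, a single queue with Markov additive input is well understood \cite{asm,ak,dikm}, and its first-passage matrices will be our building blocks.

\subsection{Contribution}
\paragraph{Fundamental contribution}
We assume throughout that the two modulated inputs are independent and that the coupling is work-conserving. The numbers of phases are arbitrary, and either queue may be unstable on its own.
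\begin{enumerate}
\item At every stable load, we obtain the joint transform of the stationary workloads and phases as one absolutely convergent integral (Theorem \ref{main}). The formula holds for imaginary arguments outside a countable set, and so determines the distribution.
\item At any load, and from any initial state, we obtain the transform at an independent exponential time (Theorem \ref{transient}).
\item When job sizes have finite second moments, we obtain the stationary mean workloads, without any symmetry between the queues (Theorem \ref{means}).
\item For batch Markovian arrivals and phase-type job sizes, we obtain the joint generating function of the stationary queue lengths (Theorem \ref{lengths}). For these models, this solves \eqref{intro} with $\mathbf{T}_1$ of full rank.
\end{enumerate}
To our knowledge, no closed form was previously available for two-class GPS with general independent Markov-modulated inputs.

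Three ideas are borrowed. The parametrization of the kernel by first-passage exponents evaluated at $s$ and $-s$ is due, in the scalar case, to \cite{cb,bi}. The fact that work conservation leads to a boundary condition with a constant coefficient goes back to \cite{fi}, and is used in \cite{dim}. The contour integral that inverts a Kronecker sum is Rosenblum's \cite{ros}. What we add is that, with matrix exponents, the boundary value problem is still additive, so that the matrix factorization one would expect is not needed. We also give an identity, \eqref{four} below, that recovers the whole transform from the data of this problem.

Our class does not contain the models of \cite{dim}. Those restrict service to one phase, but allow simultaneous arrivals, routing and common interruptions, which we do not.

\paragraph{Applications}
The results apply to a link shared by two classes of bursty traffic, including two groups of on--off sources. They also apply to two machines that help each other and are subject to independent breakdowns and slowdowns. A finite priority line in front of either processor can be treated as part of its environment.

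The paper is organised as follows. Section \ref{sec:model} defines the model, and Section \ref{sec:fe} derives the functional equations. Section \ref{sec:bvp} solves them. The means are computed in Section \ref{sec:means}. Sections \ref{sec:ql} and \ref{sec:onoff} treat queue lengths and on--off sources, and Section \ref{sec:conc} concludes. Two lemmas on single queues are proved in the appendices.

\section{Model description}\label{sec:model}
For $k=1,2$, let $J_k$ be an irreducible Markov chain on a finite set $S_k$. Let $Y_k(t)$ be the work brought to queue $k$ during $(0,t]$, minus the capacity of processor $k$ during that interval. The pair $(Y_k,J_k)$ evolves by two rules.
\begin{enumerate}
\item In phase $j$, the process $Y_k$ has slope $d_k(j)\in\R$. This is the fluid input rate minus the processor speed.
\item In phase $j$, events that move the phase to $j'$ (possibly $j'=j$) and add an amount of work in $dz$ occur at rate $N_k^+(dz)_{jj'}$. These are finite measures on $[0,\infty)$ with finite first moments.
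\end{enumerate}
Let $\theta_k(j)$ be the total event rate in phase $j$. Put $N_k=N_k^+-\diag(\theta_k)\delta_0$, $\Delta_k=\diag(d_k)$ and
\[
F_k(\alpha)=-\alpha\Delta_k+\int_{[0,\infty)}e^{-\alpha z}N_k(dz),\qquad \Re\alpha\ge0 .
\]
Then $\E_j[e^{-\alpha Y_k(t)};J_k(t)=j']=(e^{tF_k(\alpha)})_{jj'}$, where the subscript $j$ is the initial phase. We write
\[
\mu_k=\lim_{t\to\infty}\frac{Y_k(t)}{t},\qquad S_k^-=\{j:d_k(j)<0\},\qquad \tau_k(x)=\inf\{t\ge0:x+Y_k(t)<0\}.
\]
The following assumptions are in force throughout.
\begin{itemize}
\item[(A1)] The processes $(Y_1,J_1)$ and $(Y_2,J_2)$ evolve independently.
\item[(A2)] For $k=1,2$, the set $S_k^-$ is not empty, and $Y_k$ is not a deterministic linear function.
\end{itemize}
Assumption (A2) excludes a processor that never has spare capacity, and a queue that stays empty once it has emptied.

The workload $W_k$ has the same jumps as $Y_k$. Write $d_k=d_k(J_k)$ and $d^\pm=\max(\pm d,0)$. Between events, $(W_1,W_2)$ moves along a piecewise linear path with right derivative
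\[
\begin{array}{ll}
(d_1,\;d_2)&\text{if }W_1>0,\ W_2>0,\\
(d_1^+,\;d_2-d_1^-)&\text{if }W_1=0,\ W_2>0,\\
(d_1-d_2^-,\;d_2^+)&\text{if }W_1>0,\ W_2=0,\\
((d_1-d_2^-)^+,\;(d_2-d_1^-)^+)&\text{if }W_1=W_2=0.
\end{array}
\]
In all four cases this velocity equals
\begin{equation}\label{vel}
(d_1,d_2)+\ell\,(1,-1)+\ell_0\,(0,1),\qquad \ell=\ell_1-\ell_2,
\end{equation}
where
\begin{align*}
\ell_0&=(d_1+d_2)^-\,1_{\{W_1=W_2=0\}},\qquad \ell_1=d_1^-\,1_{\{W_1=0\}},\\
\ell_2&=d_2^-\,1_{\{W_1>0,\,W_2=0\}}+\min(d_1^+,d_2^-)\,1_{\{W_1=W_2=0\}}.
\end{align*}
Thus $\ell_0$ is the rate at which capacity is lost. The property of $\ell_1,\ell_2$ that we need is
\begin{equation}\label{supp}
\ell_k>0\quad\Longrightarrow\quad W_k=0\ \text{ and }\ J_k\in S_k^-,\qquad k=1,2.
\end{equation}

The index $0$ will refer to the pooled system: $J=J_0=(J_1,J_2)$, $S_0=S_1\times S_2$, $Y_0=Y_1+Y_2$ and $W_0=W_1+W_2$. The quantities $d_0,N_0,F_0,\mu_0,S_0^-,\tau_0$ are defined accordingly. By \eqref{vel}, $W_0$ is the workload of a single queue with net input $Y_0$.

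\section{The functional equations}\label{sec:fe}
We write $\otimes$ for the Kronecker product and $A\oplus B=A\otimes I+I\otimes B$, so that $F_0(\alpha)=F_1(\alpha)\oplus F_2(\alpha)$. A scalar added to a matrix stands for that multiple of $I$. The vector $\e_j$ is a unit row vector, with $\e_J=\e_{J_1}\otimes\e_{J_2}$, and $\one$ is a column of ones. A matrix is \emph{Hurwitz} if all its eigenvalues have negative real part. A function is \emph{regular} on a closed half-plane if it is continuous there and holomorphic inside.

We treat the stationary and the time-dependent problems together. Fix $q\ge0$. If $q=0$, let $(W_1,W_2,J)$ have the stationary distribution (Section \ref{sec:stab}). If $q>0$, let it be the state at an independent exponential time of rate $q$, starting from $(x^*,y^*,j^*)$. We seek the row vector
\[
\bPi(\alpha,\beta)=\E\big[e^{-\alpha W_1-\beta W_2}\,\e_J\big].
\]

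We will need this transform at matrix arguments. A \emph{test matrix} for queue $k$ is a bounded matrix function $a(x)=a(0)e^{-\Phi_a x}$, $x\ge0$, with rows indexed by $S_k$, such that
\begin{equation}\label{test}
\mathcal{A}_k a(x):=\Delta_k a'(x)+\int N_k(dz)\,a(x+z)=a(x)F_a
\end{equation}
for a square matrix $F_a$ that commutes with $\Phi_a$. The basic example is $a(x)=e^{-\alpha x}I$, for which $\Phi_a=\alpha I$ and $F_a=F_k(\alpha)$.

For test matrices $a$ and $b$ of queues 1 and 2, define
\[
\pi(a,b)=\E\big[\e_J\,(a(W_1)\otimes b(W_2))\big],\qquad
\eta(a,b)=\E\big[\ell\,\e_J\,(a(W_1)\otimes b(W_2))\big],\qquad p=\E[\ell_0\,\e_J],
\]
and
\begin{equation}\label{KB}
K(a,b)=\Phi_a\otimes I-I\otimes\Phi_b,\qquad
B(a,b)=p\,\big(a(0)\otimes b(0)\Phi_b\big)-q\,\e_{j^*}\big(a(x^*)\otimes b(y^*)\big).
\end{equation}
The last term is absent when $q=0$.

\begin{lemma}\label{lem:fe}
For all test matrices $a$ and $b$,
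\begin{equation}\label{fe}
\pi(a,b)\,(F_a\oplus F_b-q)=\eta(a,b)\,K(a,b)+B(a,b).
\end{equation}
\end{lemma}
\begin{proof}
Let $\varphi(x,y,j)=\e_j(a(x)\otimes b(y))$. This function and its first derivatives are bounded. By (A1), events of the two queues never coincide. Hence, by \eqref{vel} and \eqref{test}, the generator $\mathcal{L}$ of the process satisfies
\begin{equation}\label{gen}
\begin{split}
\mathcal{L}\varphi&=\e_j(\mathcal{A}_1a\otimes b+a\otimes\mathcal{A}_2b)+\ell\,(\partial_x-\partial_y)\varphi+\ell_0\,\partial_y\varphi\\
&=\varphi\,\big[F_a\oplus F_b-\ell\,K(a,b)-\ell_0\,(I\otimes\Phi_b)\big].
\end{split}
\end{equation}
Dynkin's formula gives $\E[\mathcal{L}\varphi]=q\,(\E[\varphi]-\varphi(x^*,y^*,j^*))$. Since $\ell_0$ vanishes away from the origin, this is \eqref{fe}.
\end{proof}

For $q=0$, $a=e^{-\alpha x}I$ and $b=e^{-\beta y}I$, the lemma reads
\begin{equation}\label{matrix}
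\bPi(\alpha,\beta)\,[F_1(\alpha)\oplus F_2(\beta)]
=(\alpha-\beta)\Big(\E[\ell_1e^{-\beta W_2}\e_J]-\E[\ell_2e^{-\alpha W_1}\e_J]\Big)+\beta p .
\end{equation}
This equation contains $|S_1^-||S_2|+|S_1||S_2^-|$ unknown boundary functions.

\subsection{Stability condition}\label{sec:stab}
All stationary results assume that the pooled queue is stable:
\begin{equation}\label{stab}
\mu_0=\mu_1+\mu_2<0 .
\end{equation}
We use the following facts about a single queue \cite[Sections 1.2 and 5.2]{dikm}. Under \eqref{stab}, the process $x\mapsto J(\tau_0(x))$ is an irreducible Markov chain on $S_0^-$. Let $\gamma$ be its stationary vector, extended by zeros to $S_0$. Then $(W_0,J)$ has a unique stationary distribution, and its transform satisfies $\E[e^{-\alpha W_0}\e_J]F_0(\alpha)=-\mu_0\,\alpha\gamma$.

Equation \eqref{matrix} with $\alpha=\beta$ involves only $(W_0,J)$. Comparing the two gives
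\begin{equation}\label{p0}
p=-\mu_0\,\gamma\qquad(q=0).
\end{equation}
So each state $(0,j)$ of the pooled queue, $j\in S_0^-$, has positive stationary mass. It is reached from every initial state, because $Y_0\to-\infty$ and the chain above is irreducible. Since $W_0=0$ forces $W_1=W_2=0$, the entrances to such a state are regeneration epochs of $(W_1,W_2,J)$, with finite mean cycle length. The coupled system therefore has a unique stationary distribution.

\section{A Riemann boundary value problem}\label{sec:bvp}
\subsection{Kernel analysis and preliminary results}
The role of the zeros of a scalar kernel is played by first-passage matrices. For $k=0,1,2$ and $\Re s\ge0$, define
\[
r_{k,s}(x)_{jj'}=\E_j\big[e^{-s\tau_k(x)};\ \tau_k(x)<\infty,\ J_k(\tau_k(x))=j'\big],\qquad j\in S_k,\ j'\in S_k^- .
\]
The entries are regular in $s$ and bounded by one. Let $P_k$ consist of the rows of the identity matrix that are indexed by $S_k^-$, and let $\Lambda_k=\diag(|d_k(j)|:j\in S_k^-)$.

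The next lemma is standard for real $s$ \cite{dikm}. We need it on the closed half-plane, so we prove it in Appendix \ref{appA}.

\begin{lemma}\label{lem:fp}
Let $k\in\{0,1,2\}$ and $\Re s\ge0$.
\begin{enumerate}
\item[(i)] We have $r_{k,s}(x)=\Gamma_k(s)e^{-\Phi_k(s)x}$, where $P_k\Gamma_k(s)=I$. This is a test matrix with $F=sI$. In particular,
\begin{equation}\label{ric}
-\Delta_k\Gamma_k(s)\Phi_k(s)+\int N_k(dz)\,\Gamma_k(s)e^{-\Phi_k(s)z}=s\,\Gamma_k(s).
\end{equation}
\item[(ii)] The functions $\Gamma_k$ and $\Phi_k$ are regular, and $\Phi_k(s)-s\Lambda_k^{-1}$ is bounded.
\item[(iii)] If $\phi$ is an eigenvalue of $\Phi_k(s)$, then $\Re\phi\ge0$ and $s$ is an eigenvalue of $F_k(\phi)$. If $\Re s>0$, then $\Re\phi>0$.
\item[(iv)] If $\Re\phi>0$ and $F_k(\phi)u=su$, then $u=\Gamma_k(s)P_ku$ and $\Phi_k(s)P_ku=\phi P_ku$.
\end{enumerate}
\end{lemma}

Thus the eigenvalues of $\Phi_k(s)$ in $\Re\phi>0$ are exactly the roots there of $\det(F_k(\phi)-s)=0$. Suppose that there are $|S_k^-|$ distinct roots $\phi_n$, and let the columns of $U$ be corresponding null vectors. Then
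\begin{equation}\label{spectral}
\Gamma_k(s)=U(P_kU)^{-1},\qquad \Phi_k(s)=(P_kU)\diag(\phi_n)(P_kU)^{-1}.
\end{equation}
None of our results requires the roots to be distinct.

\begin{lemma}\label{lem:hur}
Let $\mathcal{E}$ be the set of $\alpha\in i\R$ for which $F_1(\alpha)$ or $F_2(\alpha)$ is not Hurwitz. Then $\mathcal{E}$ is countable. It equals $\{0\}$ if, for each $k=1,2$, either $d_k$ is not constant or $N_k^+$ is not purely atomic.
\end{lemma}
\begin{proof}
See Appendix \ref{appB}.
\end{proof}

\begin{lemma}\label{lem:inv}
The matrix $K(r_{1,s},r_{2,q-s})=\Phi_1(s)\otimes I-I\otimes\Phi_2(q-s)$ is invertible for all but countably many $s$ on the line $\Re s=q/2$.
\end{lemma}
\begin{proof}
If it is singular, then $\Phi_1(s)$ and $\Phi_2(q-s)$ have a common eigenvalue $\phi$. By Lemma \ref{lem:fp}(iii), $s$ is an eigenvalue of $F_1(\phi)$ and $q-s$ is one of $F_2(\phi)$. So $q$ is an eigenvalue of $F_0(\phi)$. If $\Re\phi>0$, then $\phi$ is an eigenvalue of $\Phi_0(q)$, by Lemma \ref{lem:fp}(iv). If $\Re\phi=0$, then $\phi\in\mathcal{E}$. Hence only countably many $\phi$ can occur, and each allows finitely many $s$.
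\end{proof}

Take $q=0$, $s\in i\R$, $a=r_{1,s}$ and $b=r_{2,-s}$ in \eqref{fe}. The left side vanishes. By \eqref{supp} and $P_k\Gamma_k=I$, we have $\eta(r_{1,s},r_{2,-s})=g(-s)-f(s)$, where
\[
f(s)=\E\big[\ell_2\,\e_J(r_{1,s}(W_1)\otimes P_2^{\mathsf T})\big],\qquad
g(s)=\E\big[\ell_1\,\e_J(P_1^{\mathsf T}\otimes r_{2,s}(W_2))\big]
\]
are bounded and regular on $\Re s\ge0$. We arrive at the vector Riemann problem
\begin{equation}\label{jump}
f(s)-g(-s)=H(s),\qquad s\in i\R,
\end{equation}
with the known right side
\begin{equation}\label{H}
H(s)=p\,\big[\Gamma_1(s)\otimes\Gamma_2(-s)\Phi_2(-s)\big]\,\big[\Phi_1(s)\otimes I-I\otimes\Phi_2(-s)\big]^{-1}.
\end{equation}
By \eqref{jump}, $H$ is bounded and extends continuously to the exceptional points of Lemma \ref{lem:inv}.

\begin{remark}
Independence lets the two substitutions act on different Kronecker factors. Work conservation makes both boundary terms carry the same matrix $K$, which can then be divided out. With different reflection directions on the two axes, \eqref{jump} would have a nonconstant matrix coefficient.
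\end{remark}

\subsection{Solution of the functional equation}
Problem \eqref{jump} concerns the boundary functions at matrix arguments, and has only $|S_1^-||S_2^-|$ components. Our main result recovers all of $\bPi$.

\begin{theorem}\label{main}
Assume (A1), (A2) and \eqref{stab}, and let $p$ and $H$ be given by \eqref{p0} and \eqref{H}. For $\alpha,\beta\in i\R\setminus\mathcal{E}$, the stationary transform is
\begin{equation}\label{sol}
\begin{split}
\bPi(\alpha,\beta)={}&\beta p\,[F_1(\alpha)\oplus F_2(\beta)]^{-1}\\
&+\frac{\alpha-\beta}{2\pi i}\int_{-i\infty}^{i\infty}G(s)\,\Big[(s-F_1(\alpha))^{-1}\otimes(-s-F_2(\beta))^{-1}\Big]\,ds .
\end{split}
\end{equation}
Here, with $\Gamma_1,\Phi_1$ evaluated at $s$ and $\Gamma_2,\Phi_2$ at $-s$,
\[
G(s)=p\,\Big[\big(\beta\,\Gamma_1(\Phi_1-\beta)^{-1}P_1\big)\otimes I+I\otimes\big(\Gamma_2\Phi_2(\alpha-\Phi_2)^{-1}P_2\big)\Big]-H(s)\,(P_1\otimes P_2).
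\]
The integrand is continuous and $O(|s|^{-2})$.
\end{theorem}

Since $\mathcal{E}$ is countable and characteristic functions are continuous, \eqref{sol} determines the stationary distribution. We prove a version for general test matrices, which will be used twice more.

\begin{proposition}\label{key}
Let $q\ge0$, and let $a$ and $b$ be test matrices of queues 1 and 2 such that
\begin{enumerate}
\item[(a)] $F_a-q/2$ and $F_b-q/2$ are Hurwitz;
\item[(b)] for $\Re s\ge q/2$, the matrix $\Phi_1(s)$ has no eigenvalue in common with $\Phi_b$, and $\Phi_2(s)$ has none in common with $\Phi_a$.
\end{enumerate}
Put $h(\cdot,\cdot)=B(\cdot,\cdot)K(\cdot,\cdot)^{-1}$, $\bar a=P_1a(0)$, $\bar b=P_2b(0)$, and
\begin{align*}
G(s)&=h(r_{1,s},b)\,(\bar a\otimes I)+h(a,r_{2,q-s})\,(I\otimes\bar b)-h(r_{1,s},r_{2,q-s})\,(\bar a\otimes\bar b),\\
M(s)&=(s-F_a)^{-1}\otimes(q-s-F_b)^{-1}.
\end{align*}
Then $G$ extends to a bounded continuous function on the line $\Re s=q/2$, and
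\begin{equation}\label{general}
\pi(a,b)=B(a,b)\,(F_a\oplus F_b-q)^{-1}+\frac1{2\pi i}\int_{q/2-i\infty}^{q/2+i\infty}G(s)M(s)\,ds\ K(a,b).
\end{equation}
\end{proposition}

\begin{proof}
\emph{Step 1: an identity for the boundary term.}
Let $\Re s=q/2$. Since $P_1\Gamma_1(s)=I$, the rows of $a(x)-r_{1,s}(x)\bar a$ indexed by $S_1^-$ vanish at $x=0$. Likewise, the rows of $b(y)-r_{2,q-s}(y)\bar b$ indexed by $S_2^-$ vanish at $y=0$. By \eqref{supp},
\[
\ell\,\e_J\Big[\big(a(W_1)-r_{1,s}(W_1)\bar a\big)\otimes\big(b(W_2)-r_{2,q-s}(W_2)\bar b\big)\Big]=0 .
\]
Expanding and taking expectations gives
\begin{equation}\label{four}
\eta(a,b)=\eta(r_{1,s},b)(\bar a\otimes I)+\eta(a,r_{2,q-s})(I\otimes\bar b)-\eta(r_{1,s},r_{2,q-s})(\bar a\otimes\bar b).
\end{equation}

\emph{Step 2: the three terms on the right.}
For $\Re z\ge q/2$, define
\[
U_1(z)=\pi(r_{1,z},b)\,K(r_{1,z},b)^{-1},\qquad U_2(z)=\pi(a,r_{2,z})\,K(a,r_{2,z})^{-1}.
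\]
The inverses exist by (b). By Lemma \ref{lem:fp}(ii),
\[
K(r_{1,z},b)=z\,(\Lambda_1^{-1}\otimes I)+O(1),\qquad K(a,r_{2,z})=-z\,(I\otimes\Lambda_2^{-1})+O(1).
\]
The vectors $\pi(r_{1,z},b)$ and $\pi(a,r_{2,z})$ are bounded and regular. So $U_1$ and $U_2$ are regular and $O(|z|^{-1})$ on $\Re z\ge q/2$.

For any pair of test matrices, $K$ commutes with the matrix on the left of \eqref{fe}. We apply \eqref{fe} to the three pairs on the right of \eqref{four}, and multiply by the corresponding $K^{-1}$. For $s$ outside the exceptional set of Lemma \ref{lem:inv}, this gives
\begin{align*}
\eta(r_{1,s},b)&=-h(r_{1,s},b)-U_1(s)\,\big(I\otimes(q-s-F_b)\big),\\
\eta(a,r_{2,q-s})&=-h(a,r_{2,q-s})-U_2(q-s)\,\big((s-F_a)\otimes I\big),\\
\eta(r_{1,s},r_{2,q-s})&=-h(r_{1,s},r_{2,q-s}).
\end{align*}
Substitution in \eqref{four} yields
\begin{equation}\label{Gid}
G(s)=-\eta(a,b)-U_1(s)\,\big(\bar a\otimes(q-s-F_b)\big)-U_2(q-s)\,\big((s-F_a)\otimes\bar b\big).
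\end{equation}
The right side is bounded and continuous on the line, which proves the first assertion.

\emph{Step 3: integration.}
Multiply \eqref{Gid} on the right by $M(s)$:
\[
G(s)M(s)=-\eta(a,b)M(s)-U_1(s)\big(\bar a(s-F_a)^{-1}\otimes I\big)-U_2(q-s)\big(I\otimes\bar b(q-s-F_b)^{-1}\big).
\]
By (a), the term containing $U_1$ is regular and $O(|s|^{-2})$ on $\Re s\ge q/2$. The term containing $U_2$ has the same properties on $\Re s\le q/2$. By Cauchy's theorem, both integrate to zero along the line.

For the remaining term, note that
\[
(F_a\oplus F_b-q)\,M(s)=-(s-F_a)^{-1}\otimes I-I\otimes(q-s-F_b)^{-1}.
\]
The left side is $O(|s|^{-2})$, so we may close the contour to the left. By (a), the closed contour surrounds all poles of $(s-F_a)^{-1}$ and none of $(q-s-F_b)^{-1}$. The sum of the residues is therefore $-I$. The matrix $F_a\oplus F_b-q$ is Hurwitz, hence invertible, and we get $\frac1{2\pi i}\int M(s)\,ds=-(F_a\oplus F_b-q)^{-1}$. Consequently,
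\[
\frac1{2\pi i}\int_{q/2-i\infty}^{q/2+i\infty} G(s)M(s)\,ds=\eta(a,b)\,(F_a\oplus F_b-q)^{-1}.
\]
Inserting this in \eqref{fe}, and using once more that $K(a,b)$ commutes with $F_a\oplus F_b$, gives \eqref{general}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Apply Proposition \ref{key} with $q=0$, $a=e^{-\alpha x}I$ and $b=e^{-\beta y}I$. Condition (a) holds because $\alpha,\beta\notin\mathcal{E}$. If $\beta$ were an eigenvalue of $\Phi_1(s)$ with $\Re s\ge0$, then $s$ would be an eigenvalue of $F_1(\beta)$, by Lemma \ref{lem:fp}(iii). This contradicts $\beta\notin\mathcal{E}$. The same argument applies to $\alpha$ and $\Phi_2(s)$, so (b) holds. Finally, $\bar a=P_1$, $\bar b=P_2$, $B(a,b)=\beta p$, $K(a,b)=(\alpha-\beta)I$ and $h(r_{1,s},r_{2,-s})=H(s)$. Thus \eqref{general} becomes \eqref{sol}.
\end{proof}

\begin{theorem}\label{transient}
Assume (A1) and (A2), but not necessarily \eqref{stab}. Start the system in $(x^*,y^*,j^*)$. For $q>0$ and all $\alpha,\beta\in i\R$, the transform
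\[
q\int_0^\infty e^{-qt}\,\E\big[e^{-\alpha W_1(t)-\beta W_2(t)}\e_{J(t)}\big]\,dt
\]
equals the right side of \eqref{general} with $a=e^{-\alpha x}I$, $b=e^{-\beta y}I$ and
\begin{equation}\label{pq}
p=q\,\e_{j^*}\Gamma_0(q)\,e^{-\Phi_0(q)(x^*+y^*)}\,\Phi_0(q)^{-1}P_0 .
\end{equation}
\end{theorem}
\begin{proof}
The matrices $e^{tF_1(\alpha)}$ and $e^{tF_2(\beta)}$ are bounded in $t\ge0$, so (a) holds. By Lemma \ref{lem:fp}(iii), (b) holds and $\Phi_0(q)$ is invertible. To find $p$, let $\varphi(x,y,j)=\e_j\,r_{0,q}(x+y)$. Then $\mathcal{L}\varphi=q\varphi-\ell_0\,\varphi\,\Phi_0(q)$, and Dynkin's formula gives
\[
p\,\Gamma_0(q)\Phi_0(q)=q\,\e_{j^*}r_{0,q}(x^*+y^*).
\]
Since $p$ vanishes outside $S_0^-$, we have $p=p\,\Gamma_0(q)P_0$, and \eqref{pq} follows.
\end{proof}

\begin{remark}
Some dependence can be added by a change of clock. Multiply all slopes and event rates of both queues by a positive function $\psi(J_1,J_2)$. This multiplies the generator by $\psi$. The new stationary distribution is that of Theorem \ref{main}, weighted by $1/\psi$ and normalized.
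\end{remark}

\section{Explicit expressions for the mean workloads}\label{sec:means}
Under \eqref{stab}, at least one of $\mu_1,\mu_2$ is negative. Label the queues so that $\mu_1<0$. Let $V_1$ be the stationary workload of queue 1 in isolation, that is, of the single queue with net input $Y_1$. When the job sizes have finite second moments, $\E V_1$ and $\E W_0$ are finite, and they follow from the single-queue transform quoted in Section \ref{sec:stab}. The next theorem computes what queue 1 gains from the coupling.

\begin{theorem}\label{means}
Assume (A1), (A2), \eqref{stab} and $\mu_1<0$, and let $N_1^+,N_2^+$ have finite second moments. Then
\begin{equation}\label{mean}
\E W_1=\E V_1-\lim_{\varepsilon\downarrow0}\frac1{2\pi i}\int_{-i\infty}^{i\infty}\frac{H(s)\one}{(s-\varepsilon)^2}\,ds,\qquad \E W_2=\E W_0-\E W_1 .
\end{equation}
\end{theorem}
\begin{proof}
Start the system in stationarity, and let $\tau=\tau_1(W_1)$ be the first-passage time of the future net input of queue 1 from its initial workload. It is finite because $\mu_1<0$. Put $u(s)=f(s)\one=\E[\ell_2e^{-s\tau}]$.

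Insert \eqref{jump} in the integral. The part containing $g(-s)$ vanishes when the contour is closed to the left. Closing the other part to the right gives $-u'(\varepsilon)=\E[\ell_2\tau e^{-\varepsilon\tau}]$. So the limit in \eqref{mean} is $\E[\ell_2\tau]$, and it remains to show that this equals $\E V_1-\E W_1$.

Define $\chi_\varepsilon(x,j)=\e_j\,r_{1,\varepsilon}(x)\Phi_1(\varepsilon)^{-1}\one$ for $j\in S_1$. Use \eqref{fe} with $q=0$, $a=r_{1,\varepsilon}$ and $b=\one$, for which $\Phi_b=F_b=0$. Multiplying by $\Phi_1(\varepsilon)^{-1}\one$ and using \eqref{supp}, we get
\[
\varepsilon\,\E\chi_\varepsilon(W_1,J_1)=\E\ell_1-u(\varepsilon).
\]
The stationary mean increment of $W_1$ is zero, so $\mu_1+\E\ell_1-\E\ell_2=0$. Since $\E\ell_2=u(0)$,
\[
\varepsilon\,\E\chi_\varepsilon(W_1,J_1)=-\mu_1+u(0)-u(\varepsilon).
\]
The same computation for the isolated queue, where $\ell_2$ is absent, gives $\varepsilon\,\E\chi_\varepsilon(V_1,J_1)=-\mu_1$. Hence
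\[
\E\chi_\varepsilon(W_1,J_1)-\E\chi_\varepsilon(V_1,J_1)=\E\Big[\ell_2\,\frac{1-e^{-\varepsilon\tau}}{\varepsilon}\Big].
\]
As $\varepsilon\downarrow0$, the right side increases to $\E[\ell_2\tau]$. On the left, $J_1$ has the same distribution in both terms, and
\[
\chi_\varepsilon(0,j)-\chi_\varepsilon(x,j)=\int_0^x\E_j\big[e^{-\varepsilon\tau_1(z)}\big]\,dz\ \uparrow\ x .
\]
So the left side tends to $\E V_1-\E W_1$.
\end{proof}

\begin{remark}
If $H(s)\one$ extends holomorphically to a neighbourhood of $0$, we may set $\varepsilon=0$ in \eqref{mean} and let the contour pass to the left of the origin.

As a check, take two identical unmodulated inputs with light tails, so that $F_k(\alpha)=m\alpha+v\alpha^2/2+O(\alpha^3)$. Then $p=2m$, the function $H+m$ is odd, and $H'(0)=-v/(2m)$. Only the indentation at the origin contributes to the integral of $(H+m)/s^2$, so the limit in \eqref{mean} is $v/(4m)$. Since $\E V_1=\E W_0=v/(2m)$, we get $\E W_1=\E W_0/2$, as symmetry requires.
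\end{remark}

\section{Application: queue lengths with batch Markovian arrivals and phase-type services}\label{sec:ql}
Suppose that there is no fluid input, and that the two queues have the following independent primitives.
\begin{enumerate}
\item Jobs reach queue $k$ in a batch Markovian arrival process with matrices $D_{k,n}$, $n\ge0$. Put $D_k(x)=\sum_nD_{k,n}x^n$. The generator $D_k(1)$ of $J_k$ is irreducible, and the arrival rate is positive and finite.
\item Processor $k$ has speed $c_k(J_k)\ge0$, and $C_k=\diag(c_k)\ne0$.
\item Job sizes are i.i.d.\ of phase type, with initial probability vector $\sigma_k$, nonsingular subgenerator $T_k$ and exit vector $t_k=-T_k\one$.
\end{enumerate}
The first job of queue $k$ is served at speed $c_k$ when the other queue is nonempty, and at speed $c_1+c_2$ otherwise. The workloads then follow the model of Section \ref{sec:model} with $d_k=-c_k$, and (A1) and (A2) hold. We take $\Gamma_k,\Phi_k$ and $p$ from that model. Let $X_k$ be the number of jobs in queue $k$, and put
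\[
\Sigma_k(x)=T_k+x^{-1}t_k\sigma_k .
\]
When $q=0$, the right side of \eqref{general} depends on $a$ only through $(a(0),\Phi_a,F_a)$, and similarly for $b$.

\begin{theorem}\label{lengths}
Assume \eqref{stab}, and let $|x|=|y|=1$ with $x\ne1$ and $y\ne1$. Let $\widehat{\bPi}(x,y)$ be the right side of \eqref{general} for $q=0$ and
\begin{align*}
a(0)&=I\otimes\sigma_1,&\Phi_a&=I\otimes\Sigma_1(x),&F_a&=D_1(x)\otimes I+C_1\otimes\Sigma_1(x),\\
b(0)&=I\otimes\sigma_2,&\Phi_b&=I\otimes\Sigma_2(y),&F_b&=D_2(y)\otimes I+C_2\otimes\Sigma_2(y).
\end{align*}
Then, in stationarity,
\[
\E\big[x^{X_1}y^{X_2}\e_J\big]=\widehat{\bPi}(x,y)\,(I\otimes\one\otimes I\otimes\one).
\]
\end{theorem}
\begin{proof}
\emph{Test matrices.}
Consider one queue and drop its index. Its state $\xi$ is either $0$ or a pair $(n,l)$, where $n\ge1$ is the queue length and $l$ is the service phase. Service at unit speed has the generator
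\[
\mathcal{S}a(n,l)=\sum_{l'}T_{ll'}\,a(n,l')+t_l\sum_{l'}\sigma_{l'}\,a(n-1,l'),
\]
where $a(0,l')$ means $a(0)$. Let $\mathcal{U}^na(\xi)$ be the mean of $a$ after $n$ jobs are added to $\xi$. We now call a bounded matrix function $a(\xi)$ a test matrix if, for commuting $\Phi_a$ and $F_a$,
\begin{equation}\label{ltest}
\mathcal{S}a=a\Phi_a\quad\text{for }\xi\ne0,\qquad\quad \sum_nD_n\,\mathcal{U}^na+Ca\Phi_a=aF_a\quad\text{for all }\xi .
\end{equation}

First, let $a(0)=I\otimes\sigma$ and $a(n,l)=x^n\,(I\otimes\e_l)$. Then $\mathcal{S}a=a\,(I\otimes\Sigma(x))$ for $\xi\neq0$, and $\mathcal{U}^na=x^na$. So \eqref{ltest} holds with the matrices in the theorem.

Second, let $r_s(\xi)$ be the mean of $\Gamma(s)e^{-\Phi(s)W}$, where $W$ is the workload in state $\xi$. Thus $r_s(0)=\Gamma(s)$ and $r_s(n,l)=\Gamma(s)L_lL^{n-1}$, where
\[
L_l=\int_0^\infty e^{-\Phi(s)z}\,(e^{Tz}t)_l\,dz,\qquad L=\sum_l\sigma_lL_l .
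\]
These matrices commute with each other and with $\Phi(s)$. Integration by parts gives $L_l\Phi(s)=t_lI+\sum_{l'}T_{ll'}L_{l'}$, so $\mathcal{S}r_s=r_s\Phi(s)$ for $\xi\ne0$. Also $\mathcal{U}^nr_s=r_sL^n$, and \eqref{ric} reads $C\Gamma\Phi+\sum_nD_n\Gamma L^n=s\Gamma$. So \eqref{ltest} holds for $r_s$, with the matrices $\Phi(s)$ and $sI$.

\emph{The functional equation.}
The Markov chain $(\xi_1,\xi_2,J)$ has bounded rates and regenerates together with the workloads. By \eqref{vel}, the two queues are served at speeds $c_1-\ell$ and $c_2+\ell-\ell_0$. Each speed vanishes when its queue is empty. By \eqref{ltest}, the generator of the chain therefore acts on $\e_j(a\otimes b)$ exactly as in the last line of \eqref{gen}. Hence \eqref{fe} holds with $q=0$, with $\xi_k$ in place of $W_k$, and with the same vector $p$.

Besides \eqref{fe} and the properties of $\Gamma_k$ and $\Phi_k$, the proof of Proposition \ref{key} uses only two facts. One is \eqref{supp}. The other is that $r_{k,s}$ is uniformly bounded, regular in $s$, and equal to $\Gamma_k(s)$ at the empty state. Both hold here, so it remains to verify (a) and (b).

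\emph{The spectral conditions.}
We claim that $\Sigma(x)$ is Hurwitz. Suppose that $\Sigma(x)v=zv$ with $v\ne0$ and $\Re z\ge0$. Then $v=x^{-1}(z-T)^{-1}t\,\sigma v$, so $\sigma v\ne0$ and $x=\sigma(z-T)^{-1}t$. The last expression is the Laplace transform of a probability density. It has modulus one only at $z=0$, where it equals one. This contradicts $x\ne1$.

Condition (b) now follows, since the eigenvalues of $\Phi_k(s)$ have nonnegative real part. For (a), bring $\Sigma(x)$ to triangular form. This shows that the eigenvalues of $F_a$ are those of the matrices $D(x)+zC$, where $z$ is an eigenvalue of $\Sigma(x)$. If $A(u)$ counts the arrivals in $(0,u]$, then
\[
\big(e^{u(D(x)+zC)}\big)_{jj'}=\E_j\Big[x^{A(u)}\exp\Big(z\int_0^uc(J(u'))\,du'\Big);\ J(u)=j'\Big].
\]
This tends to zero as $u\to\infty$, because $\Re z<0$ and the integral diverges almost surely. So $F_a$ is Hurwitz, and likewise $F_b$.

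We conclude that $\pi(a,b)=\widehat{\bPi}(x,y)$. Summing over the service phases finishes the proof.
\end{proof}

For exponential job sizes with rates $\nu_1,\nu_2$, the answer is simply \eqref{sol} with
\[
\alpha=\nu_1(x^{-1}-1),\qquad \beta=\nu_2(y^{-1}-1),
\]
and with $D_1(x)+\alpha C_1$ and $D_2(y)+\beta C_2$ in place of $F_1(\alpha)$ and $F_2(\beta)$. If moreover $C_1=wI$ and $C_2=(1-w)I$ with $0<w<1$, then \eqref{fe} is equation \eqref{intro} with
\[
\mathbf{Q}=D_1(x)\oplus D_2(y)+w\alpha+(1-w)\beta,\qquad \mathbf{T}_1=(\beta-\alpha)I,\qquad \mathbf{T}_2=((1-w)\alpha+w\beta)I .
\]
The solution holds for every such $w$, with no expansion around a priority system.

\section{Application: GPS with on--off sources}\label{sec:onoff}
Consider two-class GPS with Markov-modulated fluid input, the setting of \cite{lzt}. Let class $k$ have the guaranteed rate $c_k>0$, and let it consist of $n_k\ge1$ independent on--off sources. Each source switches on at rate $\lambda_k$, switches off at rate $\kappa_k$, and emits fluid at rate $h_k$ while on. The phase is the number of active sources, and $d_k(j)=jh_k-c_k$. By Lemma \ref{lem:hur}, $\mathcal{E}=\{0\}$.

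As in \cite{ams}, each eigenvalue of $F_k(\phi)-c_k\phi$ is a sum of $n_k$ eigenvalues of the $2\times2$ matrix of one source. Hence every root of $\det(F_k(\phi)-s)=0$ solves one of the equations
\[
\Big[s-c_k\phi+\frac{n_k}2(\lambda_k+\kappa_k+h_k\phi)\Big]^2=\Big(m-\frac{n_k}2\Big)^2\Big[(\kappa_k-\lambda_k+h_k\phi)^2+4\lambda_k\kappa_k\Big],\qquad m=0,\dots,\lfloor n_k/2\rfloor .
\]
These have degree at most two in $\phi$. Since $F_k$ is tridiagonal, its null vectors follow from a three-term recursion. So, wherever the roots are distinct, \eqref{spectral} expresses the integrand of Theorem \ref{main} through rational operations and square roots, for any numbers of sources.

The joint distribution also determines the delays. Let $\mathcal{D}_1$ be the time needed to serve, in order of arrival, the work present in queue 1 at time zero. Until then queue 1 lends nothing, so queue 2 evolves as if it were alone. By time $t\le\mathcal{D}_1$ it has lent $(Z_2(t)-W_2)^+$, where $Z_2(t)=-\inf_{u\le t}Y_2(u)$. Therefore
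\[
\Prob(\mathcal{D}_1>t)=\Prob\big(W_1>c_1t+(Z_2(t)-W_2)^+\big),
\]
where $Z_2(t)$ is independent of the initial workloads $(W_1,W_2)$ given the initial phase $J_2$.

\section{Conclusion}\label{sec:conc}
For two work-conserving coupled queues with independent Markov-modulated inputs, the matrix functional equation has an explicit solution, however many phases allow service. The solution uses three single queues. The pooled queue supplies the vector $p$, and the two isolated queues supply the first-passage matrices. One formula covers stationary workloads, time-dependent workloads, and queue lengths with phase-type services.

We have not obtained a closed form for a general common environment, for routing between the queues, or for couplings that are not work-conserving. In the first two cases the kernel is no longer a Kronecker sum. In the third, the boundary value problem is no longer additive.

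\appendix
\section{Proof of Lemma \ref{lem:fp}}\label{appA}
We drop the index $k$.

(i) The paths of $Y$ are right-continuous and piecewise linear, with no negative jumps. So on $\{\tau(x)<\infty\}$ we have $Y(\tau(x))=-x$ and $J(\tau(x))\in S^-$. The strong Markov property gives
\[
r_s(x+z)=r_s(x)\,Pr_s(z),\qquad x,z\ge0 .
\]
From a phase $j\in S^-$, we have $\tau(z)=z/|d(j)|$ unless an event occurs first. Hence $Pr_s(0)=I$ and $Pr_s(z)\to I$ as $z\downarrow0$. Thus $Pr_s(\cdot)$ is a continuous matrix semigroup $e^{-\Phi(s)z}$, and $r_s(x)=\Gamma(s)e^{-\Phi(s)x}$ with $\Gamma(s)=r_s(0)$.

If $x>0$ and $t\max_j|d(j)|<x$, no passage can occur by time $t$. So
\[
\e_j\,r_s(x)=e^{-st}\,\E_j\big[\e_{J(t)}\,r_s(x+Y(t))\big].
\]
The function $r_s$ is smooth and bounded, with bounded derivative. Differentiating at $t=0$ gives $\mathcal{A}r_s(x)=s\,r_s(x)$. By continuity this also holds at $x=0$, where it is \eqref{ric}.

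(ii) Multiply \eqref{ric} on the left by $P$. Since $-P\Delta=\Lambda P$ and $P\Gamma=I$,
\[
\Lambda\Phi(s)=sI-P\int N(dz)\,r_s(z).
\]
The entries of $r_s(z)$ are regular in $s$ and bounded by one, and $N$ has finite total variation. This proves (ii).

(iii) Since $e^{-\Phi(s)x}$ is bounded, every eigenvalue $\phi$ has $\Re\phi\ge0$. If $\Phi(s)v=\phi v$ with $v\ne0$, then \eqref{ric} gives $F(\phi)\Gamma(s)v=s\,\Gamma(s)v$. Here $\Gamma(s)v\ne0$, because $P\Gamma(s)=I$. If $\Re\phi=0$, then $e^{tF(\phi)}$ is bounded in $t\ge0$, which forces $\Re s=0$.

(iv) We first note that $Y(t)\to\infty$ almost surely on $\{\tau(x)=\infty\}$. Indeed, $J$ is irreducible and $S^-\ne\emptyset$, so $\min_j\Prob_j(\tau(z)<\infty)>0$ for every $z$. By L\'evy's zero--one law, the conditional probability of a future passage tends to zero on $\{\tau(x)=\infty\}$. So on this event $x+Y(t)$ eventually stays above any given $z$.

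The process $e^{-st-\phi(x+Y(t))}u_{J(t)}$ is a martingale, and it is bounded up to time $\tau(x)$. It tends to zero on $\{\tau(x)=\infty\}$. Optional stopping gives $e^{-\phi x}u=r_s(x)Pu$. Setting $x=0$ yields $u=\Gamma(s)Pu$. Multiplying by $P$ and differentiating at $x=0$ yields $\Phi(s)Pu=\phi Pu$. \qed

\section{Proof of Lemma \ref{lem:hur}}\label{appB}
Clearly $0\in\mathcal{E}$. Fix $k\in\{1,2\}$ and drop it from the notation. Let $\alpha\in i\R\setminus\{0\}$, and suppose that $F(\alpha)u=su$ with $\Re s\ge0$ and $\max_j|u_j|=1$. Row $j$ of this equation is
\[
\big(\theta(j)+s+\alpha d(j)\big)u_j=\sum_{j'}\int e^{-\alpha z}N^+(dz)_{jj'}\,u_{j'} .
\]
Suppose that $|u_j|=1$. The right side has modulus at most $\theta(j)$. The left side has modulus at least $\theta(j)$, with equality only if $s+\alpha d(j)=0$. Hence $s=-\alpha d(j)$, and
\begin{equation}\label{phase}
e^{-\alpha z}u_{j'}=u_j\quad\text{for every $j'$ and every $z$ in the support of }N^+(\cdot)_{jj'} .
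\end{equation}
By irreducibility, $|u_j|=1$ for all $j$, so these conclusions hold in every row. In particular, $d$ is constant. By \eqref{phase}, each entry of $N^+$ has countable support, so $N^+$ is purely atomic. This proves the second assertion.

If $d$ is constant, then by (A2) some event brings a positive amount of work. By irreducibility, we can fix a cycle of phases, with jump sizes in the corresponding supports, whose sizes sum to some $z_*>0$. This choice does not depend on $\alpha$. Multiplying \eqref{phase} around the cycle gives $e^{-\alpha z_*}=1$, which leaves only countably many $\alpha$. \qed

\end{document}
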